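# ONE JUMP IN THE TRACTION MAKES A PLANAR REGULARIZED PHASE-FIELD FRACTURE MODEL OBSERVABLE FROM THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-discrete, penalized phase-field fracture model of Neitzel, Wick, and Wollner, one traction can produce several states. We ask whether the displacement on a small smooth arc of the loaded boundary tells them apart. For a homogeneous isotropic planar body with known initial phase-field, we show that it does if, in each time step, the traction has a jump between two Lipschitz pieces on this arc. No smallness, stability, or nondegeneracy of the states is assumed. For controls $L^2$-close to such a traction, the control and finitely many point values of the displacement determine the state with Lipschitz stability. A traction with a jump also determines an unknown convex polygonal initial notch. An example shows that the states can be indistinguishable if the traction is constant on the arc.

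**Key words.** phase-field fracture, boundary observation, unique continuation, Lipschitz stability, optimal control

**AMS subject classifications.** 35B60, 35R30, 49K20, 74R10

## 1. Introduction.

This paper studies which information on a phase-field fracture is visible at the boundary on which it is controlled. In the optimal control problem of Neitzel, Wick, and Wollner [18], the control is a traction and the constraint is the Euler–Lagrange system of a nonconvex energy. The control therefore need not determine the state. We ask whether the control does so together with the displacement it causes on a small boundary arc. To our knowledge, this question has not been considered before.

Bifurcation and nonuniqueness are well known for models of this type [20]. In [18], the linearization is shown to be Fredholm, and optimality conditions are derived when its kernel is trivial. The subsequent works [19, 11, 12] add a viscous term, which can be taken large enough to restore convexity. For scalar equations with several states, unique continuation is used in [6, 24] to obtain optimality conditions. Concerning identification, a sharp crack in a planar conductor is determined by two suitable boundary measurements [9], and the inference of phase-field fracture from partial data is studied numerically in [25].

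Unique continuation is known for the Lamé system [16], and in some cases from interior information on one component [8]. These results do not answer our question. The coupled system has six scalar Cauchy data, and the experiment provides five: the displacement, the traction, and the vanishing normal derivative of the phase-field. The value of the phase-field is missing, and Section 7 shows that this can destroy uniqueness. We prove that a single jump of the traction, of any size and direction, compensates for the missing function. Pressing uniformly on part of the observed arc is enough.

The jump creates a stress singularity that is incompatible with every possible leading term of the difference of two phase-fields. This mechanism is inspired by corner scattering [5], although here the boundary is smooth and the singularity is supplied by the control. We also use singular test functions as in [3], convex Carleman weights as in [15], and the principle that uniqueness and linearized uniqueness on a compact set give Lipschitz stability from finitely many data [7, 2].

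Section 2 recalls the model, and Section 3 describes the stress near a jump. The unique continuation theorem is proved in Section 4. In Section 5, we deduce uniqueness, stability, and the identification of a notch. Section 6 gives two consequences for optimal control, and Section 7 contains the counterexample.

## 2. The Regularized Fracture Problem.

**2.1. Notation.** Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with $\partial\Omega=\Gamma_D\,\dot\cup\,\Gamma_N$. Both parts have positive length, and $\Omega\cup\Gamma_N$ is regular in the sense of [10]. We fix a relatively open $C^\infty$ arc $\Sigma\subset\Gamma_N$ and write $n$ for the outer normal. The elasticity tensor is $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with constants $\mu>0$ and $\lambda+\mu>0$. Given $G_c,\varepsilon,\gamma>0$ and $0<\kappa<1$, we set
$$g(\varphi)=(1-\kappa)\varphi^2+\kappa,\qquad W(u)=\mathbb Ce(u):e(u),$$
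where $e(u)$ is the symmetric gradient. Further, $V=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega)$ and $Q=L^2(\Gamma_N;\mathbb R^2)$. The letter $c$ denotes a generic constant.

By [13, Theorem 1.1, Proposition 1.2] and [10], we can fix $p\in(2,4)$ with the following properties.

- For measurable $g$ with $\kappa\le g\le1$, the map $u\mapsto(g\mathbb Ce(u),e(\cdot))$ is an isomorphism $W^{1,p}_D\to(W_D^{1,p'})^*$, and its inverse is bounded independently of $g$.
- The operator $-\varepsilon^2\Delta+1$ with natural boundary conditions is an isomorphism $W^{1,p}\to(W^{1,p'})^*$.

We put $X=W^{1,p}_D\times W^{1,p}$ and $X^-=(W^{1,p'}_D\times W^{1,p'})^*$. Elements of $X$ are Hölder continuous on $\overline\Omega$. The embeddings $Q\subset(W^{1,p'}_D)^*$ and $L^{p/2}\subset(W^{1,p'})^*$ are compact.

We also use classical local regularity, in the interior and up to $\Sigma$, cf. [1]. This comprises $W^{2,s}$-regularity for the Neumann Laplacian and the Dirichlet Lamé operator. It also comprises Schauder regularity: if $g>0$, $F$, and $h$ are of class $C^{0,\nu}$, then $H^1$-solutions of $\operatorname{div}(g\mathbb Ce(y)+F)=0$, $(g\mathbb Ce(y)+F)n=h$ are of class $C^{1,\nu}$.

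**2.2. Controls and States.** Let $\varphi^0:\Omega\to[0,1]$ be measurable and $q\in Q^M$. A *state* is a solution $\mathbf u=(u^i,\varphi^i)_{i=1}^M\in V^M$ of
$$\begin{aligned}
(g(\varphi^i)\mathbb Ce(u^i),e(v))&=(q^i,v)_{\Gamma_N},\\
G_c\varepsilon(\nabla\varphi^i,\nabla\psi)+\tfrac{G_c}{\varepsilon}(\varphi^i-1,\psi)+(1-\kappa)(\varphi^iW(u^i),\psi)+\gamma([(\varphi^i-\varphi^{i-1})^+]^3,\psi)&=0
\end{aligned}\tag{EL}$$
for all $(v,\psi)\in V$ and $i=1,\dots,M$. By [18, Corollary 4.2], the set $\mathcal S(q)$ of states is nonempty, and all states satisfy $0\le\varphi^i\le1$. The two isomorphisms above then give $\mathcal S(q)\subset X^M$.

A traction *has a jump* at $x_0\in\Sigma$ if, on some subarc around $x_0$, it is Lipschitz on either side of $x_0$ and its one-sided limits differ. Let $\mathcal J$ be the set of $q\in Q^M$ such that each $q^i$ has a jump somewhere on $\Sigma$. Adding small steps to Lipschitz functions shows that $\mathcal J$ is dense in $Q^M$.

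**2.3. The Difference of Two States.** For $\mathbf u,\tilde{\mathbf u}\in X^M$, we define $\mathcal A(\mathbf u,\tilde{\mathbf u}):X^M\to(X^-)^M$ as follows. With $\mathbf z=(z^i,\zeta^i)_{i=1}^M$ and $\zeta^0=0$, the $i$-th component of $\mathcal A(\mathbf u,\tilde{\mathbf u})\mathbf z$ maps $(v,\psi)$ to
$$\begin{aligned}
&\big(g(\tilde\varphi^i)\mathbb Ce(z^i)+(1-\kappa)(\varphi^i+\tilde\varphi^i)\zeta^i\mathbb Ce(u^i),e(v)\big)+G_c\varepsilon(\nabla\zeta^i,\nabla\psi)+\tfrac{G_c}\varepsilon(\zeta^i,\psi)\\
&\quad+(1-\kappa)\big(\zeta^iW(\tilde u^i)+\varphi^i\mathbb Ce(u^i+\tilde u^i):e(z^i),\psi\big)+(d^i(\zeta^i-\zeta^{i-1}),\psi).
\end{aligned}\tag{2.1}$$
Here $\tilde\varphi^0=\varphi^0$ and
$$d^i=3\gamma\int_0^1\big[\big((1-t)(\varphi^i-\varphi^{i-1})+t(\tilde\varphi^i-\tilde\varphi^{i-1})\big)^+\big]^2dt.$$
Let $\mathcal Bq$ have the components $(q^i,v)_{\Gamma_N}$. Subtracting the equations gives
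$$\mathcal A(\mathbf u,\tilde{\mathbf u})(\tilde{\mathbf u}-\mathbf u)=\mathcal B(\tilde q-q)\qquad\text{for }\mathbf u\in\mathcal S(q),\ \tilde{\mathbf u}\in\mathcal S(\tilde q).\tag{2.2}$$
The operator $\mathcal A(\mathbf u,\tilde{\mathbf u})$ depends continuously on its arguments in operator norm. In particular, the left side of (EL) is a $C^1$ map $X^M\to(X^-)^M$. Its derivative $\mathcal A(\mathbf u,\mathbf u)$ is the linearization of [18].

**LEMMA 2.1.**

1. *If $q_k\rightharpoonup q$ in $Q^M$ and $\mathbf u_k\in\mathcal S(q_k)$, then a subsequence of $\mathbf u_k$ converges in $X^M$ to an element of $\mathcal S(q)$.*
2. *For any two states, $\mathcal A(\mathbf u,\tilde{\mathbf u})$ is Fredholm of index zero.*

*Proof.* 1. The $u_k^i$ are bounded in $W^{1,p}$, so $(-\varepsilon^2\Delta+1)\varphi_k^i$ is bounded in $L^{p/2}$. Hence a subsequence of $\varphi^i_k$ converges in $W^{1,p}$, and thus uniformly. Since $\mathcal B$ is compact, $u^i_k$ then converges in $W^{1,p}$, and we can pass to the limit in (EL).

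2\. The second line of (2.1) is a bounded operator into $L^{p/2}$, hence compact into $X^-$. The first line is triangular with isomorphisms on the diagonal. □

## 3. The Stress near a Jump.

In this section and the next, we consider one time step and omit its index.

**3.1. Complex Notation.** We identify vectors with complex numbers and write
$$w=x_1+\mathrm ix_2=re^{\mathrm i\theta},\qquad \partial=\tfrac12(\partial_1-\mathrm i\partial_2),\qquad\bar\partial=\tfrac12(\partial_1+\mathrm i\partial_2).$$
For a symmetric tensor $T$, put $\operatorname{dev}T=T_{11}-T_{22}+2\mathrm iT_{12}$. Then
$$\operatorname{div}T=\bar\partial\operatorname{tr}T+\partial\operatorname{dev}T,\qquad Tn=\tfrac12(n\operatorname{tr}T+\bar n\operatorname{dev}T).\tag{3.1}$$
For a displacement $z$, we have $2\partial z=\operatorname{div}z+\mathrm i\operatorname{curl}z$ and
$$\operatorname{tr}\mathbb Ce(z)=2(\lambda+\mu)\operatorname{div}z,\qquad\operatorname{dev}\mathbb Ce(z)=4\mu\bar\partial z.\tag{3.2}$$

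Let $q$ have a jump at $x_0\in\Sigma$. We choose coordinates with $x_0=0$ and $n(0)=-\mathrm i$, so that $\Omega$ is tangent to $\mathbb H=\{x_2>0\}$. We set $\Omega_R=\Omega\cap B_R$ and $L=|\log r|$, where $R<1/e$ is decreased as needed. We take $\theta\in(-\pi/2,3\pi/2)$ and $\log\bar w=\log r-\mathrm i\theta$.

With $m=(q(0-)-q(0+))/(2\pi)\ne0$, the Kolosov–Muskhelishvili formulas [17] suggest defining $u_*$ by
$$2\mu u_*=\frac{\lambda+3\mu}{\lambda+\mu}\,m(w\log w-w)-\bar m\,w\log\bar w+2(\operatorname{Re}m)(\bar w\log\bar w-\bar w).$$
By (3.2), the stress $\sigma_*=\mathbb Ce(u_*)$ satisfies
$$\operatorname{tr}\sigma_*=4\operatorname{Re}(m\log w),\qquad\operatorname{dev}\sigma_*=-2\bar m\,\frac w{\bar w}+4(\operatorname{Re}m)\log\bar w.\tag{3.3}$$
Thus $\operatorname{div}\sigma_*=0$ by (3.1). Moreover, $\sigma_*$ is the sum of $4(\operatorname{Re}m)(\log r)\,e_1\otimes e_1$ and a smooth function of $\theta$.

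On either half of $\Sigma$ near $0$, the angle $\theta$ is Lipschitz and $n_1=O(r)$. Hence $\sigma_*n$ is of class $C^{0,1/2}$ on either half, with limits $2m\theta-\mathrm i\bar m$ for $\theta=0,\pi$. By the choice of $m$, the difference $q-\sigma_*n$ is of class $C^{0,1/2}$ across $0$.

**3.2. Regularity of the State.**

**LEMMA 3.1.** *Let $(u,\varphi)$ be one time step of a state, and let $\sigma=g(\varphi)\mathbb Ce(u)$.*

1. *In $\Omega$, we have $u\in C^1$, $\varphi\in W^{2,s}_{\rm loc}$ for all $s<\infty$, and $\varphi>0$.*
2. *If the traction has a jump at $0$, then, for small $R$ and all $s<\infty$,*
$$\varphi\in W^{2,s}(\Omega_R),\qquad\varphi(0)>0,\qquad|\nabla u|\le cL\ \text{ in }\Omega_R,\qquad\sigma-\sigma_*\in C^{0,1/2}(\overline{\Omega_R}).$$

*Proof.* The coefficient $g=g(\varphi)$ is Hölder continuous. Interior Schauder regularity gives $u\in C^1$, so $\Delta\varphi$ is locally bounded and $\varphi\in W^{2,s}_{\rm loc}$.

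Near the jump, set $g_0=g(\varphi(0))$, $y=u-u_*/g_0$, and $F=(g/g_0-1)\sigma_*$. Then
$$g\mathbb Ce(y)+F=\sigma-\sigma_*$$
is divergence free with traction $q-\sigma_*n$. Since $|\sigma_*|\le cL$ and $|\nabla\sigma_*|\le c/r$, the tensor $F$ is Hölder continuous with every exponent below that of $g$. Schauder regularity shows that $\nabla y$ is bounded, and so $|\nabla u|\le cL$. Consequently $|\Delta\varphi|\le cL^2$ and $\varphi\in W^{2,s}(\Omega_R)$. Now $g$ is Lipschitz, and repeating the argument gives $F,\nabla y\in C^{0,1/2}$.

Finally, suppose that $\varphi$ vanishes at an interior point or at $0$. Both $\varphi W(u)$ and the penalty term, which is at most $\gamma\varphi^3$, tend to zero there. Hence $-\varepsilon^2\Delta\varphi\ge1/2$ nearby. In the interior, this contradicts the minimum principle. At $0$, it contradicts Hopf's lemma, because $\partial_n\varphi=0$. □

## 4. Unique Continuation from a Jump.

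We work under the following assumption.

**ASSUMPTION 4.1.** *The pairs $(u,\varphi)$ and $(\tilde u,\tilde\varphi)$ are time steps of states, possibly with different initial phase-fields. Their tractions agree on $\Sigma$ and have a jump at $0\in\Sigma$. The set $D\subset\Omega$ is open and connected and contains some $\Omega_R$. The pair $(z,\zeta)\in X$ satisfies $z=0$ on $\Sigma$ and*
$$(T,e(v))=0,\qquad(\nabla\zeta,\nabla\psi)+(f,\psi)=0\tag{4.1}$$
*for all smooth $v,\psi$ with compact support in $D\cup(\Sigma\cap B_R)$. Here*
$$T=\tilde g\,\mathbb Ce(z)+\beta\zeta\sigma,\qquad|f|\le c(1+|\nabla u|+|\nabla\tilde u|)^2(|\zeta|+|\nabla z|)\ \text{ in }D,$$
*with $\sigma=g(\varphi)\mathbb Ce(u)$, $\tilde g=g(\tilde\varphi)$, and $\beta=(1-\kappa)(\varphi+\tilde\varphi)/g(\varphi)$.*

By Lemma 3.1, $\tilde g$ and $\beta$ are Lipschitz near $0$, and $\beta(0)>0$. We show in three steps that $(z,\zeta)$ vanishes in $D$.

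**4.1. A System of Differential Inequalities.**

**LEMMA 4.2.** *For small $R$, we have $z,\zeta\in H^2(\Omega_R)\cap C^1(\overline{\Omega_R})$ and $\zeta(0)=0$. There is a complex-valued $Y\in H^1(\Omega_R)$, vanishing on $\Sigma\cap B_R$, such that*
$$\begin{aligned}
|\bar\partial Y|&\le c\big(|\nabla z|+L|\nabla\zeta|+r^{-1}|\zeta|\big),\\
|\partial z|&\le c\big(|Y|+|\zeta|\big),\\
|\Delta\zeta|&\le cL^2\big(|\zeta|+|\nabla z|\big).
\end{aligned}\tag{4.2}$$

*Proof.* The last inequality follows from Lemma 3.1. Its right side belongs to $L^s$ for $2<s<p$, so $\zeta\in W^{2,s}\subset C^1$. Put
$$P=2(\lambda+\mu)\operatorname{div}z+4\mu\partial z=2(\lambda+2\mu)\operatorname{div}z+2\mathrm i\mu\operatorname{curl}z.$$
Then $|\partial z|\le c|P|$. From (3.1), (3.2), and $\operatorname{div}T=\operatorname{div}\sigma=0$, we obtain
$$\tilde g\,\bar\partial P=\tilde g\operatorname{div}\mathbb Ce(z)=-\mathbb Ce(z)\nabla\tilde g-\sigma\nabla(\beta\zeta)\in L^s.\tag{4.3}$$
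As $z=0$ on $\Sigma$, this gives $z\in W^{2,s}$. In particular, $P$ is continuous up to $\Sigma$.

The tangential derivative of $z$ vanishes on $\Sigma$, which means $n\,\partial z=\bar n\,\bar\partial z$. Hence $\mathbb Ce(z)n=Pn/2$ there, and the boundary condition $Tn=0$ reads
$$P=-2\beta\zeta\,q\bar n/\tilde g\qquad\text{on }(\Sigma\cap B_R)\setminus\{0\}.$$
Since $q$ jumps and $\beta(0)>0$, continuity of $P$ forces $\zeta(0)=0$.

We extend the two Lipschitz pieces of $q\bar n$ to the plane and join them by a cutoff in $\theta$. This gives a bounded extension $\hat q$ with $|\nabla\hat q|\le c/r$. Because $|\zeta|\le cr$, the function $Y=P+2\beta\zeta\hat q/\tilde g$ belongs to $H^1(\Omega_R)$. It vanishes on $\Sigma\cap B_R$, and (4.3) yields (4.2). □

By the Kellogg–Warschawski theorem [21, Chapter 3], there is a conformal map $\Theta$ from an upper half disc onto a one-sided neighborhood of $0$ in $\Omega$. It is smooth up to the diameter, maps the diameter into $\Sigma$, and satisfies $\Theta(w)=w+O(r^2)$. Composition with $\Theta$ preserves (4.2) and the conditions $Y=z=0$, $\partial_n\zeta=0$.

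In these *flat coordinates*, we extend $Y$ and $z$ by zero and $\zeta$ evenly. Then $Y,z,\zeta,\partial\zeta$ are $H^1$-functions on a full disc. In its lower half, the last inequality in (4.2) holds with $\nabla z$ taken at the mirror point. This makes no difference below, since all weights are radial.

**4.2. Vanishing of Infinite Order.** We write $h\in\mathcal O_k$ if $r^{-s-1}h$ is square integrable near $0$ for every $s<k$. Functions of size $O(r^k)$ belong to $\mathcal O_k$. The class is preserved by multiplication with $L$ and by composition with $\Theta$. The first lemma is a standard expansion.

**LEMMA 4.3.** *Let $k\ge1$ be an integer, $h\in H^1(B_\rho)$, and $\bar\partial h\in\mathcal O_{k-1}$. There is a unique polynomial $\Pi(w)$ of degree less than $k$ with $h-\Pi\in\mathcal O_k$, and $\nabla(h-\Pi)\in\mathcal O_{k-1}$. If $h$ vanishes in the lower half disc, then $\Pi=0$.*

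*Proof.* Fix $s\in(k-1,k)$ and put $t=\log r$, so that $2\bar w\bar\partial=\partial_t+\mathrm i\partial_\theta$. After extension by zero, $e^{-st}\bar w\bar\partial h$ lies in $L^2(\mathbb R\times S^1)$.

On $e^{\mathrm i(\xi t+j\theta)}$, the operator $e^{-st}(\partial_t+\mathrm i\partial_\theta)e^{st}$ has the symbol $\mathrm i\xi+s-j$, whose modulus is at least $c(1+|\xi|+|j|)$. Hence there is $h_1$ with $r^{-s-1}h_1,\ r^{-s}\nabla h_1\in L^2$ and $\bar\partial h_1=\bar\partial h$ in $B_\rho\setminus\{0\}$.

The function $h-h_1$ is holomorphic and square integrable in the punctured disc, so it extends holomorphically. Let $\Pi$ be its Taylor polynomial of degree $k-1$. Then $r^{-s-1}(h-\Pi)$ and $r^{-s}\nabla(h-\Pi)$ are square integrable near $0$. A nonzero polynomial of degree less than $k$, multiplied by $r^{-s-1}$, is not square integrable on any half disc centered at $0$. Thus $\Pi$ is unique, independent of $s$, and zero in the stated case. □

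The next computation shows that a jump obstructs every order of vanishing.

**LEMMA 4.4.** *For every integer $k\ge1$, every complex constant $c_0$, and every $\delta>0$,*
$$\int_{\mathbb H}\frac{(w^k+\bar w^k)(\operatorname{dev}\sigma_*+c_0)}{(w+\mathrm i\delta)^{k+3}}\,dx=-\frac{\mathrm i\pi C_k}{(k+2)\,\delta},\qquad C_k=2\,\frac{k+3}{k+1}\operatorname{Re}m+2\mathrm i\operatorname{Im}m\ne0.$$

*Proof.* Let $A=-2\bar m$ and $B=4\operatorname{Re}m$. By (3.3), the numerator equals $\bar\partial H$ with
$$H=\Big(Aw^{k+1}+Bw^k\bar w+\frac{B\bar w^{k+1}}{k+1}\Big)\log\bar w+H_0,$$
where $H_0$ is a homogeneous polynomial of degree $k+1$ in $w,\bar w$. By Gauss' theorem, the integral is
$$-\frac{\mathrm i}2\int_{\mathbb R}H(t)(t+\mathrm i\delta)^{-k-3}\,dt.$$

On the real axis, $\log\bar w=\log w-2\pi\mathrm i\,\mathbf 1_{\{t<0\}}$. Also, $A+B+B/(k+1)=C_k$. Therefore $H(t)$ is the sum of $-2\pi\mathrm iC_kt^{k+1}\mathbf 1_{\{t<0\}}$ and the boundary value of a linear combination of $w^{k+1}$ and $w^{k+1}\log w$. The latter contributes nothing, by Cauchy's theorem in $\mathbb H$. Rotating the remaining path to the positive imaginary axis, we obtain
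$$-\pi C_k\int_{-\infty}^0\frac{t^{k+1}\,dt}{(t+\mathrm i\delta)^{k+3}}=-\mathrm i\pi C_k\int_0^\infty\frac{y^{k+1}\,dy}{(y+\delta)^{k+3}}=-\frac{\mathrm i\pi C_k}{(k+2)\delta}.\qquad\square$$

**LEMMA 4.5.** *The functions $Y,z,\nabla z,\zeta,\nabla\zeta$ belong to $\mathcal O_k$ for every $k$.*

*Proof.* We show by induction that
$$\zeta\in\mathcal O_k,\qquad\nabla\zeta,\nabla z\in\mathcal O_{k-1}.\tag{4.4}$$
For $k=1$, this follows from Lemma 4.2. Assume (4.4) for some $k\ge1$.

1\. We first use flat coordinates. By (4.2), $\bar\partial Y\in\mathcal O_{k-1}$, so Lemma 4.3 gives $Y\in\mathcal O_k$. Then $\partial z\in\mathcal O_k$, and Lemma 4.3, applied to $\bar z$, gives
$$z\in\mathcal O_{k+1},\qquad\nabla z\in\mathcal O_k.\tag{4.5}$$

Next, we apply the lemma to $\partial\zeta$, using $4\bar\partial\partial\zeta=\Delta\zeta\in\mathcal O_{k-1}$. Since $\partial\zeta\in\mathcal O_{k-1}$, the polynomial has the form $kaw^{k-1}$. Since $\zeta$ is even, $a$ is real. Thus the real function $\zeta_1=\zeta-a(w^k+\bar w^k)$ satisfies $\nabla\zeta_1\in\mathcal O_k$ and $\zeta_1(0)=0$. Hardy's inequality along rays gives
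$$\zeta-a(w^k+\bar w^k)\in\mathcal O_{k+1}.\tag{4.6}$$
Because $\Theta(w)=w+O(r^2)$, both (4.5) and (4.6) also hold in the original coordinates. It remains to show $a=0$.

2\. We return to the original coordinates. Let $\chi\in C_c^\infty(B_R)$ equal $1$ near $0$, and put $F_\delta=(w+\mathrm i\delta)^{-k-3}$. For small $R$, we have $|w+\mathrm i\delta|\ge c(r+\delta)$ on $\Omega_R\cup\mathbb H$. If $E\in\mathcal O_{k+1/2}\cap L^2(B_R)$ is supported in the closure of this set, then
$$\int_{B_R}|EF_\delta|\,dx\le c\,\|r^{-k-5/4}E\|_{L^2}\,\|(r+\delta)^{-7/4}\|_{L^2}\le c\,\delta^{-3/4}.\tag{4.7}$$

Let $h_\delta=(w+\mathrm i\delta)^{-k-1}/((k+1)(k+2))$, so that $T:\nabla^2h_\delta=F_\delta\operatorname{dev}T$. We test (4.1) with $\chi\nabla\operatorname{Re}h_\delta$ and $\chi\nabla\operatorname{Im}h_\delta$. The terms containing $\nabla\chi$ remain bounded as $\delta\to0$, and hence
$$\int_\Omega\chi\,\big(4\mu\tilde g\,\bar\partial z+\beta\zeta\operatorname{dev}\sigma\big)F_\delta\,dx=O(1).\tag{4.8}$$
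Since $z=0$ on $\Sigma$ and $\bar\partial F_\delta=0$, the first summand integrates to $-4\mu\int_\Omega z\,\bar\partial(\chi\tilde g)F_\delta\,dx$. This is $O(\delta^{-3/4})$ by (4.5) and (4.7).

For the second summand, put $c_0=\operatorname{dev}(\sigma-\sigma_*)(0)$. Lemma 3.1 and (4.6) give
$$\mathbf 1_\Omega\,\chi\beta\zeta\operatorname{dev}\sigma-\mathbf 1_{\mathbb H}\,\beta(0)a(w^k+\bar w^k)(\operatorname{dev}\sigma_*+c_0)\in\mathcal O_{k+1/2}.$$
Here we used that $\Omega$ and $\mathbb H$ differ near $0$ by a set of angular width $O(r)$, and that a function of size $O(r^kL)$ supported on this set lies in $\mathcal O_{k+1/2}$.

The part of the integral in Lemma 4.4 outside $B_R$ is $O(1)$. Thus (4.7) and (4.8) yield
$$\beta(0)\,a\,C_k\,\delta^{-1}=O(\delta^{-3/4}).$$
Since $\beta(0)C_k\neq0$, we conclude $a=0$. This proves (4.4) for $k+1$. The assertions for $Y$ and $z$ were obtained in step 1. □

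**4.3. A Carleman Estimate.** Let $\omega(r)=e^{\sqrt r}/r$, which is strictly decreasing on $(0,1)$, and put $\|h\|_\tau=\|\omega^\tau h\|_{L^2}$.

**LEMMA 4.6.** *Let $h\in H^1(B_1)$ have compact support and belong to $\mathcal O_k$ for every $k$. For $\tau\ge1$ and $|s|\le1$, with an absolute constant $c$,*
$$\tau^{1/2}\|r^{s-3/4}h\|_\tau+\tau^{-1/2}\|r^{s+1/4}\nabla h\|_\tau\le c\,\|r^s\bar\partial h\|_\tau.$$

*Proof.* By the infinite order of vanishing, cutting $h$ off near $0$ produces an error that tends to zero. We may therefore assume $h\in C_c^\infty(B_1\setminus\{0\})$.

Put $t=\log r$, $\phi(t)=\tau(e^{t/2}-t)+st$, and $F=e^\phi h$. Integration by parts, with respect to $dt\,d\theta$, gives
$$4\|r^s\bar\partial h\|_\tau^2=\int|\partial_tF+(\mathrm i\partial_\theta-\phi')F|^2=\int|\partial_tF|^2+|(\mathrm i\partial_\theta-\phi')F|^2+\phi''|F|^2.$$
Since $\phi''=\tau r^{1/2}/4$, this bounds the first term of the assertion. The second is then bounded using $|\phi'|\le2\tau$ and
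$$e^\phi r|\nabla h|\le|\partial_tF|+|(\mathrm i\partial_\theta-\phi')F|+2|\phi'||F|.\qquad\square$$

**THEOREM 4.7.** *Under Assumption 4.1, $z=0$ and $\zeta=0$ in $D$.*

*Proof.* In flat coordinates, let $\chi\in C_c^\infty(B_{2\rho})$ equal $1$ on $B_\rho$. By Lemma 4.5, we can apply Lemma 4.6 to $\chi\bar z$, $\chi Y$, $\chi\zeta$, and $\chi\partial\zeta$, with $s=-\frac14,\frac12,\frac14,\frac34$, respectively. We take all norms over $B_\rho$ and use (4.2). This gives
$$\begin{aligned}
\tau^{-1/2}\|\nabla z\|_\tau&\le c\big(\|r^{-1/4}Y\|_\tau+\|r^{-1/4}\zeta\|_\tau\big)+E_\tau,\\
\tau^{1/2}\|r^{-1/4}Y\|_\tau&\le c\big(\|r^{1/2}\nabla z\|_\tau+\|r^{1/2}L\nabla\zeta\|_\tau+\|r^{-1/2}\zeta\|_\tau\big)+E_\tau,\\
\tau^{1/2}\|r^{-1/2}\zeta\|_\tau&\le c\,\|r^{1/4}\nabla\zeta\|_\tau+E_\tau,\\
\tau^{1/2}\|\nabla\zeta\|_\tau&\le c\big(\|r^{3/4}L^2\zeta\|_\tau+\|r^{3/4}L^2\nabla z\|_\tau\big)+E_\tau.
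\end{aligned}$$
Here $c$ is independent of $\rho$ and $\tau$. The term $E_\tau=c_\rho\,\omega(\rho)^\tau$, with $c_\rho$ independent of $\tau$, bounds the contributions of $B_{2\rho}\setminus B_\rho$.

Inserting the second and third inequalities into the other two, we find
$$\|\nabla z\|_\tau+\|\nabla\zeta\|_\tau\le c\rho^{1/4}\big(\|\nabla z\|_\tau+\|\nabla\zeta\|_\tau\big)+c\tau^{1/2}E_\tau.$$
All norms are finite by Lemma 4.5. We fix $\rho$ with $c\rho^{1/4}\le1/2$. For $\rho'<\rho$, it follows that
$$\|\nabla z\|_{L^2(B_{\rho'})}+\|\nabla\zeta\|_{L^2(B_{\rho'})}\le c\,c_\rho\,\tau^{1/2}\big(\omega(\rho)/\omega(\rho')\big)^\tau\to0\qquad(\tau\to\infty).$$
Thus $z$ and $\zeta$ vanish near $0$.

Let $D_0\ne\emptyset$ be the interior of the set of common zeros of $z$ and $\zeta$ in $D$, and let $x\in D\cap\overline{D_0}$. Near $x$, all coefficients are bounded. The first part of the proof of Lemma 4.2 shows that (4.2) holds there with $Y=P$, for any nearby choice of the origin and with uniform constants. If the origin lies in $D_0$, the preceding argument applies, with a radius $\rho$ independent of this choice. Taking the origin close to $x$ gives $x\in D_0$. As $D$ is connected, $D_0=D$. □

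## 5. Observability of the State.

We can now answer the question posed in the introduction.

**THEOREM 5.1.** *Let $q\in\mathcal J$, and let $\tilde q\in Q^M$ agree with $q$ on $\Sigma$. Let $\mathbf u\in\mathcal S(q)$ and $\tilde{\mathbf u}\in\mathcal S(\tilde q)$ have the same initial phase-field.*

1. *If $u^i=\tilde u^i$ on $\Sigma$ for all $i$, then $\mathbf u=\tilde{\mathbf u}$.*
2. *If $\mathbf z\in X^M$ satisfies $\mathcal A(\mathbf u,\tilde{\mathbf u})\mathbf z=0$ and $z^i=0$ on $\Sigma$ for all $i$, then $\mathbf z=0$.*

*Proof.* In the first case, put $\mathbf z=\tilde{\mathbf u}-\mathbf u$ and use (2.2). In both cases, (2.1) vanishes for test functions supported in $\Omega\cup\Sigma$. If $\zeta^{i-1}=0$, then $(z^i,\zeta^i)$ satisfies Assumption 4.1 with $D=\Omega$, because $0\le d^i\le3\gamma$. By Theorem 4.7, it vanishes. Since $\zeta^0=0$, induction completes the proof. □

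Cauchy problems for elliptic systems are in general severely ill-posed. Here the traction is known on all of $\Gamma_N$, and the Fredholm property leads to a Lipschitz estimate. The two states compared in it need not be close to each other.

**THEOREM 5.2.** *Fix $\varphi^0$ and $\bar q\in\mathcal J$. There are a neighborhood $\mathcal U$ of $\bar q$ in $Q^M$, points $\xi_1,\dots,\xi_N\in\Sigma$, and a constant $c$ such that*
$$\|\tilde{\mathbf u}-\mathbf u\|_{X^M}\le c\Big(\|\tilde q-q\|_{Q^M}+\sum_{i=1}^M\sum_{j=1}^N|\tilde u^i(\xi_j)-u^i(\xi_j)|\Big)\tag{5.1}$$
*for all $q,\tilde q\in\mathcal U$, all $\mathbf u\in\mathcal S(q)$, and all $\tilde{\mathbf u}\in\mathcal S(\tilde q)$.*

*Proof.* Let $(\xi_j)$ be a dense sequence in $\Sigma$, and suppose the assertion is false. Then there are $q_N,\tilde q_N\to\bar q$ and corresponding states $\mathbf u_N\neq\tilde{\mathbf u}_N$ that violate (5.1) with $c=N$ and the first $N$ points. By Lemma 2.1, we may assume that these states converge to $\mathbf u,\tilde{\mathbf u}\in\mathcal S(\bar q)$.

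Put $\mathbf z_N=(\tilde{\mathbf u}_N-\mathbf u_N)/\|\tilde{\mathbf u}_N-\mathbf u_N\|_{X^M}$. By (2.2) and continuity of $\mathcal A$,
$$\mathcal A(\mathbf u,\tilde{\mathbf u})\mathbf z_N\to0,\qquad z_N^i(\xi_j)\to0\quad\text{for all }i,j.$$
As the operator is Fredholm, a subsequence of $\mathbf z_N$ converges in $X^M$ to an element $\mathbf z$ of its kernel with norm one. Each $z^i$ is continuous and vanishes at all $\xi_j$, hence on $\Sigma$. This contradicts Theorem 5.1. □

**REMARK 5.3.** The neighborhoods in Theorem 5.2 cover an open dense subset of $Q^M$. In particular, they contain all sufficiently close smooth approximations of a step load. The proof gives no bounds for $N$, $c$, or the size of $\mathcal U$, all of which depend on $\bar q$ and the model data.

In the numerical example of [18], the initial phase-field is zero on a rectangle. A notch of this type need not be known in advance. The corner argument in the next proof is that of [14, 4].

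**THEOREM 5.4.** *Let each of $K,\tilde K\subset\Omega$ be either empty or a compact convex polygon with interior points. Let $M=1$ and $q\in\mathcal J$. Let $(u,\varphi)$ and $(\tilde u,\tilde\varphi)$ be states for $q$ with initial phase-fields $1-\mathbf 1_K$ and $1-\mathbf 1_{\tilde K}$. If $u=\tilde u$ on $\Sigma$, then $K=\tilde K$ and the states coincide.*

*Proof.* The sets $K,\tilde K$ are either disjoint or have a star-shaped union, so $\mathbb R^2\setminus(K\cup\tilde K)$ is connected. Together with $\Omega$, this set covers the plane. Their intersection $D=\Omega\setminus(K\cup\tilde K)$ is therefore connected, by the Mayer–Vietoris sequence. Both penalty terms vanish in $D$. Theorem 4.7 shows that $z=\tilde u-u$ and $\zeta=\tilde\varphi-\varphi$ vanish in $D$.

Suppose $K\ne\tilde K$. After exchanging the two if necessary, $K$ has a vertex outside $\tilde K$. We choose it as the origin, such that $K$ is locally the sector $|\theta|\le\theta_0$ with $0<\theta_0<\pi/2$. Near the vertex, $\zeta\in H^2$ is supported in this sector, and
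$$G_c\varepsilon\Delta\zeta=f-\gamma\varphi^3\mathbf 1_K,\qquad|f|\le c(|\zeta|+|\nabla z|).$$
Since $z,\zeta\in C^1$ vanish in $D$, we have $f(x)\to0$ as $x\to0$.

Let $\chi$ be a cutoff with small support that equals $1$ near $0$. As $e^{-tw}$ is harmonic, two integrations by parts show that $\int\chi e^{-tw}\Delta\zeta\,dx$ decays exponentially for $t\to\infty$. On the other hand, scaling gives
$$t^2G_c\varepsilon\int\chi e^{-tw}\Delta\zeta\,dx\to-\gamma\varphi(0)^3\int_{-\theta_0}^{\theta_0}e^{-2\mathrm i\theta}d\theta=-\gamma\varphi(0)^3\sin2\theta_0.$$
This limit is nonzero by Lemma 3.1, a contradiction. Hence $K=\tilde K$, and Theorem 5.1 applies. □

## 6. Consequences for Optimal Control.

We fix $\varphi^0$ again. The cost functional in [18] tracks the displacement in all of $\Omega$. For a reference control with a jump, tracking at finitely many boundary points suffices to select any one of its states.

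**COROLLARY 6.1.** *Let $\bar q\in\mathcal J$, $\bar{\mathbf u}\in\mathcal S(\bar q)$, and $\alpha>0$, and let $\xi_j$ be as in Theorem 5.2. There are $\delta_0,c>0$ such that, for $0\le\delta\le\delta_0$ and data with $\sum_{i,j}|y_j^i-\bar u^i(\xi_j)|^2\le\delta^2$, the problem*
$$\min_{q,\mathbf u}\ \frac12\sum_{i,j}|u^i(\xi_j)-y^i_j|^2+\frac\alpha2\|q-\bar q\|_{Q^M}^2\qquad\text{s.t. }\mathbf u\in\mathcal S(q)$$
*has a global minimizer, and every global minimizer satisfies $\|q-\bar q\|_{Q^M}+\|\mathbf u-\bar{\mathbf u}\|_{X^M}\le c\delta$.*

*Proof.* Existence follows from Lemma 2.1 by the direct method. Comparison with $(\bar q,\bar{\mathbf u})$ shows that the optimal value is at most $\delta^2/2$. Thus $\|q-\bar q\|\le\delta/\sqrt\alpha$ and $|u^i(\xi_j)-\bar u^i(\xi_j)|\le2\delta$. For small $\delta_0$, estimate (5.1) applies. □

The second consequence concerns the kernel condition assumed in [18, Theorem 6.1]. We combine Theorem 4.7 with transversality, as was done for boundary data of the Navier–Stokes equations in [22].

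**COROLLARY 6.2.** *For all $q$ in an open dense subset of $Q^M$, the set $\mathcal S(q)$ is finite, its elements have pairwise different displacement histories on $\Sigma$, and $\mathcal A(\mathbf u,\mathbf u):V^M\to(V^*)^M$ is an isomorphism for every $\mathbf u\in\mathcal S(q)$.*

*Proof.* Let $\mathcal R$ be the set of $q$ such that $\mathcal A(\mathbf u,\mathbf u):X^M\to(X^-)^M$ is invertible for all $\mathbf u\in\mathcal S(q)$. It is open by Lemma 2.1. For $q\in\mathcal R$, the set $\mathcal S(q)$ is compact and, by the inverse function theorem, discrete. Hence it is finite. On $V^M$, the operator has dense range and is Fredholm of index zero by [18, Corollary 5.5], so it is an isomorphism there as well. In view of Remark 5.3, it remains to show that $\mathcal R$ is dense.

Let $\bar q\in\mathcal J$ and $\mathbf u\in\mathcal S(\bar q)$. The operator $\mathcal A(\mathbf u,\mathbf u)$ is block triangular in time. Its diagonal blocks $A_i:X\to X^-$ are symmetric and Fredholm of index zero. Comparing dimensions shows that the annihilator of the range of $A_i$ equals $\ker A_i$. If $(z,\zeta)\in\ker A_i$ also annihilates all tractions, then $z=0$ on $\Gamma_N$, and $(z,\zeta)=0$ by Theorem 4.7. Consequently,
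$$(h,\mathbf z)\mapsto\mathcal A(\mathbf u,\mathbf u)\mathbf z-\mathcal Bh$$
is surjective.

By Lemma 2.1, surjectivity persists for all $q$ near $\bar q$ and all $\mathbf u\in\mathcal S(q)$. These pairs thus form a separable $C^1$ manifold, on which $(q,\mathbf u)\mapsto q$ is Fredholm of index zero. The regular values of such a map are dense by the Sard–Smale theorem [23], and those near $\bar q$ belong to $\mathcal R$. Since $\mathcal J$ is dense, so is $\mathcal R$. □

Corollary 6.2 concerns generic controls. It does not assert that a given optimal control is among them.

## 7. An Example without a Jump.

We conclude by showing that the assumption $q\in\mathcal J$ cannot be omitted from Theorem 5.1. The states used are the nonhomogeneous states of a bar, cf. [20].

Let $0<\kappa<1/5$, $M=1$, and $\varphi^0=1$. Take $\Omega=(0,1)\times(0,\ell)$, with $\ell$ chosen below. Let $\Gamma_D$ be the bottom edge and $\Sigma$ the open top edge. With $E=\lambda+2\mu$ and $t>0$, put
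$$\sigma=t\operatorname{diag}(\lambda/E,1),\qquad q=\sigma n.$$
This traction is constant on $\Sigma$. For any continuous $\varphi=\varphi(x_2)$, the displacement
$$u(x)=\Big(0,\int_0^{x_2}\frac{t\,ds}{E\,g(\varphi(s))}\Big)\tag{7.1}$$
satisfies $g(\varphi)\mathbb Ce(u)=\sigma$, and hence the first equation of (EL). The second equation becomes
$$G_c\varepsilon\varphi''=F(\varphi):=\frac{G_c}\varepsilon(\varphi-1)+\frac{(1-\kappa)t^2\varphi}{E\,g(\varphi)^2},\qquad\varphi'(0)=\varphi'(\ell)=0.$$
We choose $t$ such that $F(1/2)=0$. Then
$$F'(1/2)=\frac{2G_c}\varepsilon\,\frac{5\kappa-1}{1+3\kappa}<0.$$
Thus $1/2$ is a center of this conservative equation, and there is a nonconstant periodic solution $\varphi$ with values in $(0,1)$. We place a minimum at $0$ and let $\ell$ be the position of the next maximum.

Now $\varphi(x_2)$ and $\varphi(\ell-x_2)$ define two different states for the same control. The first is most damaged at the clamped edge and the second at the top edge. By (7.1), their displacements agree on the whole top edge. If an arbitrarily small step on this edge is added to $q$, Theorem 5.1 shows that no such pair of states exists for the new control.
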